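\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{Multiplicative Dimensionality Loss in MU-MIMO:\\ A Kraft Inequality for Channel Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a time-division duplex multiuser MIMO downlink with block lengths $T_n$, the dimensionality loss due to uplink training is usually taken to be $\sum_n 1/T_n$. We ask whether these losses really add. We show that they do when the number of multiplexed users is at most the shortest block length, and that the general limit is a product. Specifically, the time shares of the channel knowledge states of any pilot schedule satisfy a Kraft-type inequality, which nested schedules meet with equality. Under Rayleigh fading, the inequality extends to arbitrary uplink signaling with a fixed duplex pattern and a received-power constraint. For slot-wise transmission with fading-independent schedules, it gives a closed-form outer bound on the rate region. The bound is always tight within a factor of two. It is asymptotically exact for synchronized groups with widely separated block lengths, and for arbitrary block offsets when the training load per octave of block lengths vanishes. With unit user rates and block lengths at least four, the constant $1/4$ of the classical $T/4$ law is replaced by the sharp constant $1/e$. With unit rates, frames as long as the shortest scheduled block lose a worst-case factor of $(1+o(1))\ln N/\ln\ln N$ among $N$ users.
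\end{abstract}

\section{Introduction}
A base station (BS) in a multiuser multiple-input-multiple-output (MU-MIMO) system separates its users by means of channel state information at the transmitter (CSIT). In time-division duplex operation, CSIT comes from uplink pilots, and the BS cannot transmit while it listens. If $s$ users share fading blocks of length $T$, a fraction $1-s/T$ of the slots is left for data. The multiplexing gain $s(1-s/T)$ is then at most $T/4$, a law familiar from noncoherent and massive MIMO \cite{Zheng02,Hassibi03,Bjornson16}.

Jiang, Zhou and Niu \cite{Jiang14} study this dimensionality loss when user $n$ has its own block length $T_n$. For the data fraction of a multiplexed set $\cU$, they use the two expressions
\begin{equation}\label{two}
1-\sum_{n\in\cU}\frac1{T_n}\qquad\text{and}\qquad 1-\frac{|\cU|}{\min_{n\in\cU}T_n}.
\end{equation}
The first charges one pilot for every block of every user, and it motivates their work. The second belongs to their frame design, within which they give a throughput-optimal scheduler. They note that slot-by-slot decisions can do better than frames, but do not quantify the difference.

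The first expression looks like a fundamental limit, but it is not one. A fast-fading user needs no pilot in a block which the BS spends entirely on training others. The training of slow users can therefore absorb part of the cost of fast users. We ask how far this can go: \emph{by what law do the dimensionality losses of different users combine?}

Later work has approached unequal coherence times from several sides. In \cite{Hajri18,Deng17,Deng19}, a common frame is fixed, and the BS decides whose aging channel estimates to refresh in each frame. Fadel and Nosratinia \cite{Fadel16} bound the degrees of freedom of broadcast and multiple access channels without CSIT. Their multiple access scheme sends pilots at every fading transition, and their outer bounds replace all block lengths in a set by the longest one. The work on alternating and imperfect CSIT \cite{Tandon13,Chen13} bounds the degrees of freedom in terms of the time shares or qualities of the CSIT states. Our question is which shares a half-duplex uplink can produce. As far as we know, the product law below has not appeared before.

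The main contributions are as follows.
\begin{itemize}
\item We prove a Kraft-type inequality for the CSIT states of every pilot schedule, at every finite horizon (Theorem \ref{th:kraft}). It persists for superposed pilots and feedback, under Rayleigh fading, a fixed duplex pattern and a received-power constraint (Theorem \ref{th:info}).
\item For a fixed user set, we determine the optimal data fraction. The additive formula is exact if $|\cU|\le\min_{n\in\cU}T_n$. In general, no choice of block offsets beats the product formula, and nested systems attain it (Theorem \ref{th:fixed}).
\item For slot-wise transmission with fading-independent schedules, we give a product-form outer bound on the rate region. It is tight within a constant factor always, and asymptotically exact in two regimes (Theorem \ref{th:region}). With unit rates and block lengths at least four, it turns the constant $1/4$ into $1/e$ (Corollary \ref{co:e}).
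\item With unit rates, we find the worst-case loss of the frame design of \cite{Jiang14} as the number of users grows, including its leading constant (Theorem \ref{th:frames}).
\end{itemize}

Several ingredients are borrowed. The scheduling rule in Theorem \ref{th:fixed} is the latest-due-date rule, which Arkin \emph{et al.} \cite{Arkin03} show to minimize the work of a non-idling server with unit jobs. The additive case uses the ballot theorem of Tak\'acs \cite{Takacs67}. Our converses use product potentials, in the manner of Erd\H{o}s and Selfridge \cite{Erdos73}, and are close in spirit to the one-sided maximal inequality of Riesz \cite{Riesz32}.

Section \ref{sec:model} gives the model, and Section \ref{sec:mot} gives examples. Section \ref{sec:kraft} treats the cost of channel acquisition, and Section \ref{sec:region} the rate region. Section \ref{sec:num} gives numerical values, and Section \ref{sec:con} concludes. Boldface letters denote vectors, $x^+=\max\{x,0\}$, and $\bm1_{\cU}$ is the indicator vector of $\cU$.

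\section{System Model and Preliminaries}\label{sec:model}
An $M$-antenna BS serves a set $\cN$ of $N$ single-antenna users in slots $t=0,1,\dots$. The channel of user $n$ is constant on blocks of $T_n\ge2$ slots, and is independent across blocks and users. The block offsets are arbitrary and known to the BS. The \emph{age} of user $n$ in slot $t$ is $t$ minus the first slot of its current block, so it lies in $\{0,\dots,T_n-1\}$. Let $T_{\min}=\min_nT_n$.

A \emph{schedule} makes each slot either a data slot or a pilot slot of one user. As in \cite{Jiang14}, one pilot reveals the user's channel in the current block. Let $\cS(t)$ be the set of users whose current channels are known at the start of slot $t$, with $\cS(0)=\emptyset$. Let $\cD_L$ be the set of data slots $t<L$.

Users with identical block boundaries form a \emph{group}, which may be a single user. The groups are $\cN_1,\dots,\cN_K$, with block lengths $\tau_1\le\dots\le\tau_K$. For a set $\cU$ with $s_k=|\cU\cap\cN_k|$, define its \emph{training load} and its \emph{product factor} as
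\begin{equation}
\rho(\cU)=\sum_{n\in\cU}\frac1{T_n},\qquad
\Pi(\cU)=\prod_{k=1}^K\Big(1-\frac{s_k}{\tau_k}\Big)^+.
\end{equation}
They satisfy
\begin{equation}\label{chain}
1-\rho(\cU)\le\Pi(\cU)\le\prod_{n\in\cU}\Big(1-\frac1{T_n}\Big)\le e^{-\rho(\cU)}.
\end{equation}

Transmission is \emph{slot-wise}, in the following sense. In a data slot, the BS may multiplex a set $\cU\subseteq\cS(t)$, which delivers a given rate vector $\bm r(\cU)\ge\bm0$ supported on $\cU$. Alternatively, it may serve any one user $n$ without CSIT by space-time coding (STC), which delivers $r_n^{\mathrm{STC}}\bm1_{\{n\}}$. We assume only that dropping users does not hurt the others:
\begin{equation}\label{mono}
r_n(\cA)\ge r_n(\cU)\quad\text{for }n\in\cA\subseteq\cU.
\end{equation}
An example is ergodic zero-forcing with equal powers, where $\bm r(\cU)=\bm0$ if $|\cU|>M$. The \emph{unit-rate model} of \cite[Section III]{Jiang14} has $\bm r(\cU)=\bm1_{\cU}$ and $r_n^{\mathrm{STC}}=1$.

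For a set of nonnegative vectors, ``coh'' denotes its closed convex hull together with all nonnegative vectors dominated by that hull.

\begin{defn}
The rate region $\cR$ is the coh of all limit points of time-average rate vectors, over all schedules and transmission decisions that do not depend on the fading realization. For a set function $f$, let
\[
\cR[f]=\mathrm{coh}\big(\{f(\cU)\bm r(\cU)\}_{\cU\subseteq\cN}\cup\{r_n^{\mathrm{STC}}\bm1_{\{n\}}\}_{n\in\cN}\big).
\]
The \emph{product region} is $\cR_\times=\cR[\Pi]$. The \emph{additive region} $\cR_+$ and the \emph{frame region} $\cR_{\mathrm F}$ are obtained by taking for $f$ the positive part of the first and of the second expression in \eqref{two}, respectively.
\end{defn}

\section{Motivations}\label{sec:mot}
The motivating example of \cite{Jiang14} has $39$ users of block length $50$ and one user of block length $5$. The additive formula leaves a fraction $0.02$ for serving all $40$ users, so the sum rate is $0.8$ with unit rates.

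Suppose that every user starts a block in slot $0$. Train the slow users in slots $0$--$38$ and the fast user in slots $40$ and $45$, and repeat with period $50$. Eight slots in each period can then serve everyone. The data fraction is $0.16$, and the sum rate is $6.4$. We will show that no schedule and no offsets can give a fraction above $(1-\frac{39}{50})(1-\frac15)=0.176$.

Under a divisibility condition, the product is attained exactly. Call $\cU$ \emph{nested} if every group starts a block in slot $0$, $s_k<\tau_k$ for all $k$, and $\tau_{k-1}$ divides both $\tau_k$ and $s_k$ for $k\ge2$. The \emph{nested schedule} trains $\cU\cap\cN_K$ in the first $s_K$ slots of each of its blocks. The remaining slots form whole blocks of group $K-1$. The schedule trains $\cU\cap\cN_{K-1}$ at the start of these blocks only, and continues in this way down to group $1$. Step $k$ keeps a fraction $1-s_k/\tau_k$ of the slots. Thus a fraction $\Pi(\cU)$ remains for data, with $\cS(t)=\cU$ in each data slot. This fraction is positive even when $\rho(\cU)>1$.

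We will use the following family. For integers $b\ge2$ and $K\ge1$, the system $\mathcal E(b,K)$ has zero offsets and
\begin{equation}\label{family}
\tau_k=2b^k,\qquad |\cN_k|=2b^{k-1},\qquad 1\le k\le K.
\end{equation}
Its whole user set is nested, with $\rho(\cN)=K/b$ and $\Pi(\cN)=(1-1/b)^K$.

\section{The Cost of Channel Acquisition}\label{sec:kraft}
\subsection{The Kraft Inequality}
A general schedule moves among many CSIT states and reuses each pilot in several of them. Nevertheless, a data slot in state $\cU$ always costs at least $1/\Pi(\cU)$ slots in the aggregate.

\begin{theorem}\label{th:kraft}
(\emph{Kraft Inequality for Channel Acquisition}) For all block lengths and offsets, every schedule and every $L\ge1$, we have $\Pi(\cS(t))>0$ for all $t$, and
\begin{equation}\label{kraft}
\frac1L\sum_{t\in\cD_L}\frac1{\Pi(\cS(t))}\le1.
\end{equation}
The nested schedule of a nested set gives equality whenever $\tau_K$ divides $L$.
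\end{theorem}
\begin{IEEEproof}
We construct a potential which measures the remaining value of the CSIT held by the BS, and which rises by at most one in a pilot slot. See Appendix \ref{ap:kraft}.
\end{IEEEproof}

\begin{remark}
Kraft's inequality \cite{Cover06} charges each codeword a product of per-letter factors against a unit budget. Inequality \eqref{kraft} does the same for the time shares of CSIT states. It needs no tree structure, since the blocks of different groups may overlap arbitrarily. It also holds on every sample path, so it covers queue-based and genie-aided schedules.
\end{remark}

\subsection{Arbitrary Uplink Signaling}
The inequality does not depend on the restriction to one pilot per slot. In this subsection, let the channels $\bm h_n(t)$ be $\mathcal{CN}(\bm0,\bm I_M)$, and fix a deterministic division of the slots into data and uplink slots. The BS observes nothing in a data slot. In an uplink slot it observes
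\begin{equation}\label{uplink}
\bm y(t)=\sum_n\bm h_n(t)x_n(t)+\bm z(t),
\end{equation}
where the noises $\bm z(t)$ are i.i.d. $\mathcal{CN}(\bm0,\bm I_M)$ and independent of the channels.

Let $\Omega$ collect all other randomness, such as messages and downlink noise. It is independent of the channels and the uplink noises. Each $x_n(t)$ may be any function of $\Omega$, the channels up to slot $t$, and the uplink noises before slot $t$. This includes superposed pilots and analog or digital feedback. We require that
\begin{equation}\label{power}
\mathbb E\|\bm y(t)\|^2\le M(1+P)
\end{equation}
in each uplink slot, where $P>0$.

Let $\epsilon_n(t)$ be the per-antenna minimum mean-square error in estimating $\bm h_n(t)$ from $\Omega$ and the observations before slot $t$. Define the CSIT quality
\[
\alpha_n(t)=\frac{\ln(1/\epsilon_n(t))}{\ln(1+P)}.
\]
A single interference-free pilot of power $P$ gives quality $1$.

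\begin{theorem}\label{th:info}
(\emph{Arbitrary Training and Feedback}) Under \eqref{uplink} and \eqref{power}, with a deterministic duplex pattern, for every $P>0$ and $L\ge1$,
\begin{equation}\label{info}
\frac1L\sum_{t\in\cD_L}\prod_{k=1}^K\Big(1-\frac1{\tau_k}\sum_{n\in\cN_k}\alpha_n(t)\Big)^{-1}\le1,
\end{equation}
and all the factors are positive.
\end{theorem}
\begin{IEEEproof}
The chain rule divides the information in each uplink slot among the groups, as if the slot held fractional pilots. See Appendix \ref{ap:kraft}.
\end{IEEEproof}

A nested schedule with pilots of power $P$ meets \eqref{info} with equality when $\tau_K$ divides $L$. The bound is therefore sharp at every signal-to-noise ratio.

\subsection{A Fixed User Set}
Fix a nonempty set $\cU$. Call a data slot \emph{full} if $\cU\subseteq\cS(t)$, and let $\eta(\cU)$ be the supremum of the upper density of full slots over all schedules.

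The \emph{longest-residual-first} (LRF) schedule sends data if $\cU\subseteq\cS(t)$. Otherwise it trains the user of $\cU\setminus\cS(t)$ whose current block ends last, with ties broken by index. Call a slot \emph{good} if, for every $j\ge1$, fewer than $j$ users of $\cU$ have age less than $j$.

\begin{theorem}\label{th:fixed}
(\emph{Exact Dimensionality Loss}) For all block lengths and offsets, the following hold.
\begin{enumerate}
\item[(a)] $\eta(\cU)$ equals the density of good slots, and LRF attains it.
\item[(b)] $\eta(\cU)\ge1-\rho(\cU)$, with equality if $|\cU|\le\min_{n\in\cU}T_n$.
\item[(c)] For every partition of $\cU$ into nonempty sets $\cG_j$,
\begin{equation}\label{partition}
\eta(\cU)\le\prod_j\Big(1-\frac{|\cG_j|}{\max_{n\in\cG_j}T_n}\Big)^+.
\end{equation}
If $\cU$ is nested, then $\eta(\cU)=\Pi(\cU)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{ap:fixed}.
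\end{IEEEproof}

\begin{remark}
The users within a part $\cG_j$ need not share block boundaries, so \eqref{partition} requires an argument beyond Theorem \ref{th:kraft}. With a single part, it is the bound obtained by lengthening every block to the longest one, as is done in \cite{Fadel16}. For $\mathcal E(3,K)$, that bound exceeds $1/2$ and the additive formula gives $(1-K/3)^+$, while the true value is $(2/3)^K$.
\end{remark}

\section{The Rate Region}\label{sec:region}
\subsection{Product-Form Bounds}
We now let the served set change from slot to slot. Define
\[
\beta=\max_{k<K}\frac{\tau_k}{\tau_{k+1}},\qquad
\sigma=\max_{x>0}\sum_{n:\,x\le T_n<2x}\frac1{T_n},
\]
with $\beta=0$ if $K=1$. A small $\beta$ means that the users form synchronized groups with widely separated block lengths. A small $\sigma$ means that every octave of block lengths carries a small training load. The latter places no condition on the offsets or on the total load.

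\begin{theorem}\label{th:region}
(\emph{Product-Form Rate Region}) Under \eqref{mono},
\begin{equation}\label{incl}
\cR_{\mathrm F}\subseteq\cR_+\subseteq\cR\subseteq\cR_\times.
\end{equation}
Conversely, each of the following holds whenever its scale factor is positive:
\begin{enumerate}
\item[(a)] $\frac e4(1-T_{\min}^{-2})\,\cR_\times\subseteq\cR_+$;
\item[(b)] $(1-24\beta)\,\cR_\times\subseteq\cR$;
\item[(c)] $\big(1-8\sigma\log_2(16/\sigma)\big)\cR_\times\subseteq\cR$, provided that $\sigma<1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first inclusion in \eqref{incl} is clear from \eqref{two}, and the second follows from Theorem \ref{th:fixed}(b). For the third, suppose that data slot $t$ multiplexes $\cU_t\subseteq\cS(t)$. Its contribution to the average rate over $L$ slots is
\[
\frac1{L\,\Pi(\cU_t)}\cdot\Pi(\cU_t)\bm r(\cU_t).
\]
An STC slot contributes $1/L$ times an STC vector. In both cases, a generator of $\cR_\times$ is multiplied by a coefficient of at most $1/(L\,\Pi(\cS(t)))$. By \eqref{kraft}, the coefficients sum to at most one, so the average lies in $\cR_\times$. Parts (a)--(c) are proved in Appendix \ref{ap:region}.
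\end{IEEEproof}

\begin{remark}
The factor in (a) is at least $3e/16>1/2$. The factors in (b) and (c) tend to one as $\beta\to0$ and $\sigma\to0$, respectively, uniformly in $N$, $K$ and the rate vectors.
\end{remark}

\begin{corollary}\label{co:e}
(\emph{The $1/e$ Law}) In the unit-rate model with $K$ groups and $T_{\min}\ge4$, every $\bm R\in\cR$ satisfies
\begin{equation}\label{elaw}
\sum_n\frac{R_n}{T_n}\le\Big(\frac K{K+1}\Big)^{K+1}<\frac1e.
\end{equation}
The first bound is attained in $\mathcal E(K+1,K)$. On $\cR_+$, the sum is at most $1/4$.
\end{corollary}
\begin{IEEEproof}
It suffices to check the generators of $\cR_\times$ and $\cR_+$. The middle term of \eqref{elaw} increases from $1/4$ to $1/e$, and an STC vector gives at most $1/T_{\min}\le1/4$. If $\Pi(\cU)>0$ and $\rho=\rho(\cU)$, the inequality of arithmetic and geometric means gives $\rho\,\Pi(\cU)\le\rho(1-\rho/K)^K$. On $[0,K]$, the right side is largest at $\rho=K/(K+1)$, which gives \eqref{elaw}. The nested schedule of $\mathcal E(K+1,K)$ attains this value. On $\cR_+$, use $\rho(1-\rho)\le1/4$.
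\end{IEEEproof}

For $K=1$, this is the $T/4$ law. Letting $K\to\infty$ shows that neither the constant $1/e$ in \eqref{elaw} nor the constant $e/4$ in Theorem \ref{th:region}(a) can be improved.

\subsection{The Price of Frames}
Once users are time-shared, additive accounting thus loses only a constant factor. The frame design can lose much more. Let $\Gamma(N)$ be the least $c$ such that $\cR\subseteq c\,\cR_{\mathrm F}$ in every unit-rate system with at most $N$ users.

\begin{theorem}\label{th:frames}
(\emph{Worst-Case Loss of the Frame Design}) As $N\to\infty$,
\begin{equation}
\Gamma(N)=(1+o(1))\frac{\ln N}{\ln\ln N}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The lower bound comes from \eqref{family}. For the upper bound, a set which needs many frames has a large load, and Theorem \ref{th:region} then makes its rate exponentially small. See Appendix \ref{ap:frames}.
\end{IEEEproof}

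This is consistent with \cite{Jiang14}, where throughput-optimality is asserted only within the frame design.

\section{Numerical Results}\label{sec:num}
Table \ref{tab} lists the largest rate that all users can receive simultaneously in $\mathcal E(K+1,K)$ with unit rates. All entries are exact.

For $\cR$, the value is $(K/(K+1))^K$, by Corollary \ref{co:e}. For $\cR_{\mathrm F}$, it is $1/(K+1)$, by Appendix \ref{ap:frames}. For $\cR_+$, Corollary \ref{co:e} gives the upper bound $(K+1)/(4K)$. To attain it, split every group into two halves, and time-share equally among all unions of $K+1$ of the $2K$ halves. Each union has load $1/2$.

The three regions already differ for eight users with block lengths $6$ and $18$.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Largest common user rate in $\mathcal E(K+1,K)$}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
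$K$ & $N$ & Block lengths & $\cR_{\mathrm F}$ & $\cR_+$ & $\cR$\\
\hline
1 & 2 & 4 & $1/2$ & $1/2$ & $1/2$\\
2 & 8 & 6, 18 & $1/3$ & $3/8$ & $4/9$\\
3 & 42 & 8, 32, 128 & $1/4$ & $1/3$ & $27/64$\\
4 & 312 & 10, 50, 250, 1250 & $1/5$ & $5/16$ & $256/625$\\
\hline
\multicolumn{3}{|c|}{$K\to\infty$} & $0$ & $1/4$ & $1/e$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}
Dimensionality losses add as long as one round of pilots fits in the shortest block. Beyond that range, the training of slow users can absorb part of the cost of fast users, and a Kraft inequality gives the sharp limit of this effect.

Two limitations should be noted. First, for a general system we determine $\cR$ only within the best of the factors in Theorem \ref{th:region}. Second, $\cR$ is the region of slot-wise transmission, not the Shannon capacity region. It does not account for coding across slots, precoding with coarse CSIT, or opportunistic user selection. Theorem \ref{th:info} limits the CSIT available to such schemes when they meet its assumptions, but it does not by itself bound their rates.

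\appendices
\section{Proofs of Theorems \ref{th:kraft} and \ref{th:info}}\label{ap:kraft}
Both theorems follow from a statement about fractional pilots.

\begin{lemma}\label{le:frac}
For $0\le t<L$, let $c_k(t)\ge0$ satisfy $\sum_kc_k(t)\le1$, with $c_k(t)=0$ for $t\in\cD_L$. Let $m_k(t)$ be the sum of $c_k(s)$ over the slots $0\le s<t$ that lie in the same block of group $k$ as $t$. Then $m_k(t)<\tau_k$, and
\[
\sum_{t\in\cD_L}\prod_k\frac{\tau_k}{\tau_k-m_k(t)}\le L.
\]
\end{lemma}
\begin{IEEEproof}
Let $E_k(t)>t$ be the first slot of the next block of group $k$. Since $m_k(t)$ is at most the age of the group,
\begin{equation}\label{room}
1\le E_k(t)-t\le\tau_k-m_k(t).
\end{equation}
For real $u\ge t$, define
\[
w_t(u)=\prod_{k:\,u<E_k(t)}\frac{\tau_k}{\tau_k-m_k(t)},
\]
and let $V_t=\int_t^\infty(w_t(u)-1)\,du$. The function $w_t$ is nonincreasing, constant on $[t,t+1)$, and eventually equal to one. Thus $0\le V_t<\infty$, and $V_0=0$.

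On $[t+1,\infty)$, the function $w_{t+1}$ arises from $w_t$ by replacing $m_k(t)$ with $m_k(t)+c_k(t)$ for each group with $E_k(t)>t+1$. The other groups contribute the factor one to both functions there. Hence, in a data slot,
\begin{equation}\label{datastep}
V_{t+1}=V_t+1-w_t(t).
\end{equation}

We claim that $V_{t+1}\le V_t+1$ in every other slot. Start from $w=w_t$ and $\lambda=t$, and follow the quantity
\[
\Phi=\int_\lambda^\infty(w(u)-1)\,du-\lambda.
\]
Treat the groups with $E_k(t)>t+1$ one at a time. For group $k$, put $c=c_k(t)$, $\lambda'=\lambda+c$ and $h=w(\lambda')$. Note that $\lambda'\le t+1$.

First replace $\lambda$ by $\lambda'$. This lowers $\Phi$ by $\int_\lambda^{\lambda'}w\ge ch$. Next update the factor of group $k$. This multiplies $w$ on $[\lambda',E_k(t))$ by
\[
1+\frac c{\tau_k-m_k(t)-c}.
\]
That interval has positive length. Since $\lambda'\ge t+c$, its length is at most $\tau_k-m_k(t)-c$ by \eqref{room}. Before the update, $w\le h$ on the interval, so $\Phi$ rises by at most $ch$. The new $w$ is still nonincreasing on $[\lambda',\infty)$.

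After all groups are treated, move $\lambda$ to $t+1$, which does not raise $\Phi$. We obtain $V_{t+1}-(t+1)\le V_t-t$, as claimed. Summing over $t<L$ and using \eqref{datastep} gives
$0\le V_L\le L-\sum_{t\in\cD_L}w_t(t)$.
\end{IEEEproof}

\emph{Theorem \ref{th:kraft}.} Let $c_k(t)=1$ if slot $t$ carries a pilot of group $k$, and $c_k(t)=0$ otherwise. Then $|\cS(t)\cap\cN_k|\le m_k(t)$, and Lemma \ref{le:frac} gives the result. The equality case follows from Section \ref{sec:mot}.

\emph{Theorem \ref{th:info}.} List, in any order, the pairs formed by a group and one of its blocks that meets $[0,L)$. Let $G_v$ be the channel matrix of the $v$-th pair, and let $G$ be the whole list. Write $Y_t$ for $\Omega$ together with the observations before slot $t$. Put $C=M\ln(1+P)$ and
\[
\iota_v(t)=\frac1C\,I\big(G_v;\bm y(t)\mid Y_t,G_1,\dots,G_{v-1}\big),
\]
where $\bm y(t)$ is a constant in a data slot.

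In an uplink slot, the chain rule gives $C\sum_v\iota_v(t)=I(G;\bm y(t)\mid Y_t)$. The noise $\bm z(t)$ is independent of the collection formed by $G$, $Y_t$ and the inputs of slot $t$. Hence this mutual information is at most $h(\bm y(t))-h(\bm z(t))$, where $h(\cdot)$ is differential entropy. By \eqref{power}, it is at most $C$. Thus $\sum_v\iota_v(t)\le1$.

If block $v$ starts after slot $t$, then $G_v$ is independent of $(\bm y(t),Y_t,G_1,\dots,G_{v-1})$, so $\iota_v(t)=0$.

Now let $v=v(k,t)$ be the block of group $k$ containing $t$, and set $c_k(t)=\iota_v(t)$. The hypotheses of Lemma \ref{le:frac} hold, and
\begin{align*}
C\,m_k(t)&=I(G_v;Y_t\mid\Omega,G_1,\dots,G_{v-1})\\
&\ge I(G_v;Y_t)\ge\sum_{n\in\cN_k}I(\bm h_n(t);Y_t)\\
&\ge\sum_{n\in\cN_k}M\ln\frac1{\epsilon_n(t)}.
\end{align*}
The equality is the chain rule in time. The first inequality holds because $G_v$ is independent of $(\Omega,G_1,\dots,G_{v-1})$. The second holds because the user channels are independent. The last is the Gaussian rate-distortion bound \cite{Cover06}. Therefore $\sum_{n\in\cN_k}\alpha_n(t)\le m_k(t)$, and Lemma \ref{le:frac} gives \eqref{info}.

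\section{Proof of Theorem \ref{th:fixed}}\label{ap:fixed}
\emph{Part (a).} Suppose that $j$ users of $\cU$ have age less than $j$ in a full slot $t$. Their $j$ pilots must lie in the $j-1$ slots before $t$, which is impossible. So every full slot is good.

Conversely, run LRF, and let $t\ge\max_nT_n$ be good. Call a block of a user of $\cU$ \emph{final} if it contains $t$. Final blocks start after slot $0$, and before slot $t$ they have priority over all other blocks. Let $u\le t$ be the least slot such that all of $u,\dots,t-1$ carry pilots of final blocks. Then $u\ge1$, and slot $u-1$ carries no such pilot. Hence every final block that started before $u$ was trained before slot $u-1$.

Suppose that some final block is still untrained at the start of slot $t$. This block and the $t-u$ blocks trained in $u,\dots,t-1$ all start at or after $u$. So $t-u+1$ users have age less than $t-u+1$, which contradicts goodness. Thus $t$ is full. The good slots form a periodic set, and (a) follows.

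\emph{Part (b).} LRF uses at most one pilot per block of each user of $\cU$, and all its other slots are full. So $\eta(\cU)\ge1-\rho(\cU)$.

For the equality, we use the ballot theorem \cite{Takacs67}: if $\nu_1,\dots,\nu_m$ are exchangeable nonnegative integer random variables with sum $q$, then
\[
\Pr\{\nu_1+\dots+\nu_j<j\text{ for }1\le j\le m\mid q\}=(1-q/m)^+.
\]
Let $m=|\cU|\le\min_{n\in\cU}T_n$, and choose the offsets independently and uniformly. In a fixed slot, let $\nu_i$ count the users of $\cU$ with age $i-1$, for $1\le i\le m$. These variables are exchangeable, $q\le m$, and $\mathbb Eq=m\rho(\cU)$. The goodness conditions with $j>m$ always hold, so the slot is good with probability $1-\rho(\cU)$.

By (a), the average of $\eta(\cU)$ over the finitely many offset choices is therefore $1-\rho(\cU)$. Every choice gives at least this value, so every choice gives exactly this value.

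\emph{Part (c).} Let $B_j=\max_{n\in\cG_j}T_n$ and $x_j=|\cG_j|/B_j$. If some $x_j\ge1$, then no slot is good, and $\eta(\cU)=0$. So assume that all $x_j<1$.

Fix a schedule, and give each part a virtual expiry time $E_j(t)$, with $E_j(0)=0$. If slot $t$ carries a pilot of $\cG_j$, set
\[
E_j(t+1)=\max\{E_j(t),t\}+1/x_j.
\]
Otherwise set $E_j(t+1)=E_j(t)$. For real $u$, let
\[
w_t(u)=\prod_{j:\,u<E_j(t)}(1-x_j)^{-1},
\]
and again let $V_t=\int_t^\infty(w_t-1)$. Then $V_t\ge0$ and $V_0=0$.

Suppose that slot $t$ carries a pilot of $\cG_j$. On $[t,\infty)$, the functions $w_t$ and $w_{t+1}$ differ only on an interval $J$ of length $1/x_j>1$, where $w_t=(1-x_j)w_{t+1}$. Therefore
\[
V_{t+1}-V_t=1+x_j\int_Jw_{t+1}-\int_t^{t+1}w_{t+1}\le1.
\]
The inequality holds because $w_{t+1}$ is nonincreasing, so its mean over $J$ is at most its mean over $[t,t+1)$. In any other slot, $V_{t+1}-V_t=1-\int_t^{t+1}w_t\le1$.

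If $t$ is full, then at least $|\cG_j|$ pilots of $\cG_j$ lie in $[t-B_j+1,t-1]$. So, for every $j$,
\[
E_j(t)\ge t-B_j+1+|\cG_j|/x_j=t+1.
\]
Hence $V_{t+1}-V_t=1-\prod_j(1-x_j)^{-1}$ in a full slot. Summing over $t<L$ shows that at most $L\prod_j(1-x_j)$ of these slots are full, which proves \eqref{partition}.

The partition into groups gives $\eta(\cU)\le\Pi(\cU)$. For a nested set, the nested schedule attains this bound.

\section{Proof of Theorem \ref{th:region}(a)--(c)}\label{ap:region}
All the regions are closed, convex, closed under decreasing coordinates, and contain the STC vectors. It therefore suffices to compare weighted sum rates. Fix $\bm q\ge\bm0$ and a set $\cU$. Put $\omega_n=q_nr_n(\cU)$ and $\omega(\cA)=\sum_{n\in\cA}\omega_n$. For the claimed factor $\gamma$, we must find a point $\bm R$ of the target region with
\begin{equation}\label{goal}
\bm q\cdot\bm R\ge\gamma\,\omega(\cU)\Pi(\cU).
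\end{equation}
We may assume that $\omega(\cU)>0$. We will multiplex only subsets of $\cU$. By \eqref{mono}, each served user $n$ then contributes at least $\omega_n$ per slot.

\emph{Part (a).} Write $\rho=\rho(\cU)$. If $\rho\le1/2$, then $(1-\rho)e^\rho\ge\sqrt e/2>e/4$. By \eqref{chain}, the point $(1-\rho)\bm r(\cU)$ satisfies \eqref{goal}.

If $\rho>1/2$, sort $\cU$ by decreasing $\omega_nT_n$. Every initial segment $\cA$ has $\omega(\cA)\ge\omega(\cU)\rho(\cA)/\rho$. Some initial segment has $|\rho(\cA)-1/2|\le1/(2T_{\min})$, and for this segment
\[
\omega(\cA)(1-\rho(\cA))\ge\omega(\cU)\frac{1-T_{\min}^{-2}}{4\rho}.
\]
Since $1/\rho\ge e^{1-\rho}\ge e\,\Pi(\cU)$, this proves (a).

For the other two parts, we first pass to a set of bounded load.

\begin{lemma}\label{le:opt}
If $\cA$ maximizes $\omega(\cA)\Pi(\cA)$ over the subsets of $\cU$, then $\rho(\cA)\le1$ and $\Pi(\cA)\ge1/4$.
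\end{lemma}
\begin{IEEEproof}
Let $s_k=|\cA\cap\cN_k|$ and $g_k=\tau_k-s_k$. Some singleton has a positive value, so $\omega(\cA)>0$ and all $g_k\ge1$. Removing a user $n\in\cA\cap\cN_k$ multiplies $\Pi$ by $(g_k+1)/g_k$. Maximality thus gives $\omega_n\ge\omega(\cA)/(g_k+1)$. Summing over $n\in\cA$ yields
\[
\sum_k\frac{s_k}{g_k+1}\le1.
\]
As $g_k+1\le\tau_k$ whenever $s_k\ge1$, we get $\rho(\cA)\le1$. Moreover, $(1+1/g)^{g+1}\le4$ for $g\ge1$, so
\[
\frac1{\Pi(\cA)}=\prod_k\Big(1+\frac{s_k}{g_k}\Big)\le\prod_k\Big(1+\frac1{g_k}\Big)^{s_k}\le4.
\]
\end{IEEEproof}

Fix this $\cA$, and put $x_k=s_k/\tau_k$. Suppose that a schedule serves every user of $\cA$ in a fraction at least $\Pi(\cA)-\delta$ of the slots. By Lemma \ref{le:opt}, this fraction is at least $(1-4\delta)\Pi(\cA)$. Then \eqref{goal} holds with $\gamma=1-4\delta$, if this number is positive.

\emph{The schedule.} Choose integers $1\le b_k\le\tau_k$. Round every block start of group $k$ up to a multiple of $b_k$, and call the resulting intervals the \emph{cycles} of the group. A user of $\cA$ becomes \emph{due} in slot $0$ and at the start of each of its cycles, and stays due until it sends a pilot. Each slot goes to a due user with the largest group index, with ties broken by user index. If nobody is due, the BS multiplexes $\cA\cap\cS(t)$. This schedule is eventually periodic.

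Let $\cF_k$ be the set of slots that carry no pilot of groups $k,\dots,K$, and let $f_k$ be its density. Thus $f_{K+1}=1$, and $f_1$ is the data fraction. Let $d_k$ be the long-run number of maximal runs of $\cF_k$ per slot, so that $d_{K+1}=0$. A maximal run of the complement of $\cF_j$ begins in slot $0$ or at a cycle start of a group $i\ge j$. Hence $d_j$ is at most the density of the slots which are such cycle starts.

Fix $k$ and any $j$ with $k<j\le K+1$. The pilots of group $k$ lie in $\cF_j$, and there are at most $s_k$ of them per cycle. Since $b_k\le\tau_k$, a run of length $\ell$ meets at most $\ell/\tau_k+3$ cycles of group $k$. Therefore
\[
f_{k+1}-f_k\le x_k(f_j+3\tau_kd_j).
\]
Also $f_{i+1}-f_i\le x_i$ for all $i$, so $f_j\le f_{k+1}+\sum_{k<i<j}x_i$. It follows that $f_k\ge(1-x_k)f_{k+1}-x_k\delta_k$, where
\[
\delta_k=3\tau_kd_j+\sum_{k<i<j}x_i
\]
and $j$ may depend on $k$. Iterating, and using $\sum_kx_k\le1$, gives
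\begin{equation}\label{f1}
f_1\ge\Pi(\cA)-\max_k\delta_k.
\end{equation}

\emph{Part (b).} We may assume that $\beta<1/24$. Take $b_k=1$, so that cycles are blocks and every data slot serves all of $\cA$. Take $j=k+1$. Then $d_j\le\sum_{i>k}1/\tau_i\le2\beta/\tau_k$, so $\delta_k\le6\beta$. Thus $\delta=6\beta$ is admissible, which proves (b).

\emph{Part (c).} By the definition of $\sigma$, we have $\sigma\tau_k\ge1$. Let $b_k$ be the largest power of two not exceeding $\sigma\tau_k$. Given $k$, let $j$ be the first index with $\tau_j\ge\tau_k/\sigma^2$, or $j=K+1$ if there is none. Since $\sigma<1$, we have $j>k$.

If $j\le K$, all cycle starts of the groups $i\ge j$ are multiples of $b_j$. So $d_j\le1/b_j\le2/(\sigma\tau_j)\le2\sigma/\tau_k$. This last bound on $d_j$ also holds for $j=K+1$. The groups $k<i<j$ have block lengths in $[\tau_k,\tau_k/\sigma^2)$, which is covered by at most $1+2\log_2(1/\sigma)$ octaves. Hence
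\[
\delta_k\le7\sigma+2\sigma\log_2(1/\sigma).
\]

In a data slot, every user of $\cA$ has sent a pilot in its current cycle. Its CSIT is therefore current, unless a new block has begun whose cycle has not. For a user of group $k$, such slots have density at most $b_k/\tau_k\le\sigma$. By \eqref{f1}, we may take
\[
\delta=8\sigma+2\sigma\log_2(1/\sigma)=2\sigma\log_2(16/\sigma),
\]
which proves (c).

\section{Proof of Theorem \ref{th:frames}}\label{ap:frames}
\emph{Lower bound.} In $\mathcal E(b,K)$, give each user of group $k$ the weight $1/|\cN_k|$. Consider a set $\cU$ whose fastest group is $k$, with $y=|\cU|/\tau_k<1$. Its users from group $k$ have weight $b/\tau_k$, and there are at most $\tau_k/b$ of them. Its other users have weight at most $1/\tau_k$.

If $y\le1/b$, the weighted rate of the frame is at most $by(1-y)\le1-1/b$. If $y>1/b$, it is at most $(1-y)(1+y-1/b)\le1-1/b$. An STC vector has weighted rate at most $1/2\le1-1/b$.

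The weights sum to $K$, so a common rate in $\cR_{\mathrm F}$ is at most $(1-1/b)/K$. Time-sharing among the groups attains this value. The nested schedule gives the common rate $(1-1/b)^K$, which is larger by the factor $K(1-1/b)^{K-1}$.

Take $b=\lceil\ln N\rceil$ and $K=\lfloor\ln N/\ln b\rfloor$. For $b\ge3$, the system has $2(b^K-1)/(b-1)\le N$ users. Since $K/b\to0$, the factor is $(1+o(1))\ln N/\ln\ln N$.

\emph{Upper bound.} Fix $\theta\in(0,1)$ and a nonempty set $\cU$ of at most $N$ users. Sort $\cU$ by increasing block length, and cut it into consecutive batches as follows. If the first user of batch $i$ has block length $u_i$, the batch takes $\max\{1,\lfloor\theta u_i\rfloor\}\ge\theta u_i/2$ users. Only the last batch may be smaller. Let $m$ be the number of batches.

Each batch can be served at rate at least $1-\theta$, by a frame or, for a single user, by STC. Thus $\frac{1-\theta}m\bm1_{\cU}\in\cR_{\mathrm F}$. By \eqref{chain},
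\begin{equation}\label{cover}
\Pi(\cU)\bm1_{\cU}\in\frac{m\,e^{-\rho(\cU)}}{1-\theta}\,\cR_{\mathrm F}.
\end{equation}

Put $p=m-2$ and $p_0=(1+\theta)\ln N/\ln\ln N$, and suppose that $p\ge p_0$. The users of batch $i<m$ have block length at most $u_{i+1}$. Batch $p+1$ is not the last, so $u_{p+1}\le2N/\theta$, while $u_1\ge2$. The inequality of arithmetic and geometric means gives
\[
\rho(\cU)\ge\frac\theta2\sum_{i=1}^p\frac{u_i}{u_{i+1}}
\ge\frac{\theta p}2\Big(\frac\theta N\Big)^{1/p}
\ge\frac{\theta^2}2\,p\,N^{-1/p}.
\]
If $p_0\le p\le\ln N$, the right side is at least
\[
\frac{\theta^2(\ln N)^{\theta/(1+\theta)}}{2\ln\ln N}.
\]
If $p>\ln N$, it is at least $\theta^2p/(2e)$. In both cases it exceeds $\ln(p+2)$ once $N$ is large in terms of $\theta$, and then $me^{-\rho(\cU)}\le1$.

If instead $p<p_0$, then $m<p_0+2$. So for large $N$, every $\cU$ has $me^{-\rho(\cU)}\le p_0+2$. The STC vectors lie in $\cR_{\mathrm F}$, and so \eqref{incl} and \eqref{cover} give
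\[
\cR\subseteq\cR_\times\subseteq\frac{p_0+2}{1-\theta}\,\cR_{\mathrm F}.
\]
Letting $N\to\infty$ and then $\theta\to0$ completes the proof.

\end{document}
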